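# Beyond Source Identifiability: Exact Conditions for Incentive-Compatible Recovery from Manipulated Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In a signal network, a source with private type $x$ chooses the distribution of several observers' signals from a feasible set $L_x$. Milionis, Ernstberger, Bonneau, Kominers and Roughgarden (2025) give a strictly truthful mechanism under two hypotheses: the sets $L_x$ are pairwise disjoint ("source identifiability"), and every feasible distribution is stochastically relevant. We show that neither is needed.

If the source can be challenged once before the measurement, a strictly truthful mechanism exists if and only if the compact sets $L_x$ have *different closed convex hulls*. One bounded mechanism, which knows neither the prior nor the sets, works in all such networks. Its observers are strictly truthful except between signals that no mechanism can separate. Without a challenge, we give a sufficient condition that is weaker than identifiability and is also necessary for finitely many types. For $m$ types whose hulls are $\delta$ apart, the best worst-case incentive from payments in $[0,1]$ is exactly $\delta/(2(m-1))$. For finite signal spaces, a single mechanism resists every source–observer coalition that a tailor-made mechanism could resist.

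In the applications, $d+1$ observers can elicit any location in $\mathbb R^d$, including locations outside their convex hull, and bandwidth can be elicited strictly.

## 1 Introduction

### 1.1 Sources, Observers, and Overlapping Manipulations

A designer wants to learn a fact $x$, such as a server's location or bandwidth, from a self-interested *source*. The only evidence comes from self-interested *observers*, whose measurements the source can distort by delaying or throttling her responses. Milionis et al. (2025) introduced this problem as a model of decentralized physical infrastructure networks (DePIN).

Their main theorem requires that two different types can never generate the same distribution of measurements. This is demanding: if every type can switch her device off, it already fails. Yet a fast server that can look slow need not want to, provided that looking fast pays better. We therefore ask:

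1. How much may the feasible sets overlap before strict truthfulness becomes impossible?
2. When can the observers be given strict incentives too?
3. How strong can the incentives be for a given budget?

### 1.2 Our Contributions

Our general results are as follows.

- **An exact condition.** Strict truthfulness is possible if and only if different types have different closed convex hulls of feasible distributions (Theorems 3.1 and 3.4). The type space is arbitrary. Our mechanism keeps the features of Theorem 3.2 of Milionis et al.: it is prior-free, it does not know the feasible sets, and it has the same payoff-comparison property. It adds one exchange with the source before the measurement.
- **No stochastic relevance.** The same mechanism separates two signals of an observer unless their likelihoods are proportional, with one constant, across the whole feasible set. No mechanism separates such signals. In particular, the measurements may be independent.
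- **The original timing.** If all messages must follow the measurement, it suffices that the source be identifiable *in layers*. Source identifiability is the one-layer case. For finitely many types our condition is necessary (Theorem 3.5).
- **The optimal margin.** We determine the best worst-case incentive per unit of budget, including the constant (Theorem 3.6).
- **Unknown coalitions.** Resisting a coalition of the source and some observers does not require knowing who is in it (Theorem 4.1).

On the applied side, we remove the convex hull requirement from location elicitation. We also strengthen the quasi-strict guarantee for bandwidth, which deters only over-reporting, to a strict one (Section 5).

We take each $L_x$ to be compact and to contain everything that type $x$ can do. Milionis et al. do not assume compactness, and they also allow any distribution that belongs to no type. Section 4.3 shows that their theorem fails if either of our conventions is simply dropped. We make no claim that the truthful equilibrium is unique.

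### 1.3 Related work

The closest work is Milionis et al. (2025). Their Theorem 3.1 states that identifiability is necessary. Its proof has two types use the same distribution in equilibrium, whereas their positive theorem lets the equilibrium select a distribution for each type. We use the latter notion throughout, and under it identifiability is not necessary.

Later papers adopt their characterization. Qazi (2026) builds a repeated game on it. Song et al. (2026) give a version for Gaussian signals and settlement rules that are monotone in the true value, and note that non-monotone rules escape their impossibility result.

Our techniques draw on mechanism design with evidence (Green and Laffont 1986). Protocols in which a claim is followed by a request for evidence appear in Glazer and Rubinstein (2004) and Bull and Watson (2007). Ben-Porath, Dekel and Lipman (2026) study the form of optimal mechanisms when an agent chooses a distribution of evidence, and Castiglioni, Marchesi and Gatti (2022) study menus of randomized contracts. Our hull condition is a stochastic analogue of the measurability condition of Ben-Porath and Lipman (2012). Our layers are a convex analogue of unraveling (Milgrom 1981) and of the acyclicity in Hagenbach, Koessler and Perez-Richet (2014). In this literature the evidence is seen directly, while ours arrives through strategic observers.

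Randomizing over decision problems to elicit a complex object is an established idea (Chambers and Lambert 2021). Singh, Chau and Muandet (2025) use randomization to elicit convex sets of beliefs from a forecaster who does not control the outcome. We use the standard construction of scoring rules from convex functions (Gneiting and Raftery 2007), and we score observers by peer prediction (Miller, Resnick and Zeckhauser 2005). Keeping a monitor honest through secret instructions to the monitored party is an idea of Rahman (2012). Paying a coalition for its information goes back to Tirole (1986).

## 2 Setting

### 2.1 The basic model

There is a set $\mathcal X$ of types and there are $n\ge2$ observers. All players are risk-neutral and care only about payments. Observer $i$ has a countable signal space $Y_i$, and $Y=\prod_iY_i$. We give the set of distributions $\Delta(Y)\subset\ell^1(Y)$ the total variation metric, and write $\mathbf 1_y$ for the point mass at $y$.

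The *model specification* $L$, known to the players, assigns a nonempty compact set $L_x\subseteq\Delta(Y)$ to each type. For finite $Y$, compact just means closed. Signals arise as follows.

1. The source learns $x$.
2. She privately chooses $D\in L_x$, possibly at random.
3. Nature draws $y\sim D$, and observer $i$ sees $y_i$.

A *mechanism* exchanges finitely many rounds of messages with the players, before or after steps 2 and 3, and then pays them. The messages include a report $\hat x$ from the source and a report $\hat y_i$ from each observer. A mechanism is *passive* if all communication follows step 3, as in Milionis et al.

**Definition 1 (Strict truthfulness).** A mechanism is *strictly truthful* if it has a strategy profile with integrable payments such that, for every $x$:

- **(S)** The source's strategy reports $x$ and is a best response. Every strategy that misreports with positive probability earns strictly less.
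- **(O)** Each observer reports his signal, and his strategy is a best response even if he is told $x$.

It is *fully strict* if, in addition, misreporting a signal that occurs with positive probability is strictly worse for the observer.

Such a profile is a Bayesian Nash equilibrium for every prior. We write $V(x)$ for the source's expected payment at type $x$. Our impossibility results for the source use only (S), so they also cover mechanisms tailored to $L$ and to a prior.

Let $K_x$ be the closed convex hull of $L_x$. It is compact, and it is the set of barycenters of probability measures on $L_x$ (Phelps 2001, Proposition 1.2).

**Definition 2 (Distinguishability).** The source is *distinguishable* if $K_x\ne K_{x'}$ whenever $x\ne x'$. She is *identifiable* (Milionis et al.) if $L_x\cap L_{x'}=\emptyset$ whenever $x\ne x'$.

Identifiability implies distinguishability, by Lemma 3.2(b) below. For $a\in Y_i$, write $D(a,\cdot)$ for the vector $(D(a,y_{-i}))_{y_{-i}}$.

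**Definition 3 (Twins).** Let $a\in Y_i$ have positive probability under some member of $L_x$. A signal $b\in Y_i$ is a *twin* of $a$ at $x$ if there is $\alpha>0$ such that
$$D(a,\cdot)=\alpha D(b,\cdot)\qquad\text{for all }D\in L_x .$$
The specification is *twin-free* if no signal has a twin other than itself.

*Stochastic relevance* (Assumption 1 of Milionis et al.) asks that, under each feasible $D$, different signals of positive probability induce different posteriors on $y_{-i}$. It implies twin-freeness.

### 2.2 Example: a shared uplink

A source can send at most one packet. Type $A$ can reach only observer 1, type $B$ only observer 2, and type $E$ either one:
$$L_A=\{\mathbf 1_{00},\mathbf 1_{10}\},\qquad L_B=\{\mathbf 1_{00},\mathbf 1_{01}\},\qquad L_E=L_A\cup L_B .$$
No type has a distribution of her own. Even so, the types can be separated. Pay a claim of $A$ or $B$ the amount $2/3$ if the corresponding observer reports a packet. After a claim of $E$, name an observer at random and pay $1$ if he reports a packet. With truthful observers, type $E$ earns $1$ from the truth and $2/3$ from a lie. The other types earn $2/3$ from the truth and at most $1/2$ from a lie.

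## 3 Main results

We first identify what no mechanism can do.

**Theorem 3.1 (Impossibility).**

(a) If the source is not distinguishable, no mechanism satisfies (S).

(b) No fully strict profile gives positive probability, at type $x$, to a signal that has a twin at $x$ other than itself.

*Proof.* (a) Suppose $K_x=K_{x'}$ with $x\ne x'$. The barycenter map from probability measures on $L_x$ to $K_x$ is a continuous surjection of compact metric spaces. It therefore has a Borel right inverse $\mu$ (Parthasarathy 1967, Theorem I.4.2).

Let type $x$ run the strategy of type $x'$, except that when it calls for $D'\in L_{x'}\subseteq K_x$ she uses $D\sim\mu(D')$. Given the history and $D'$, the signals still have law $D'$. She therefore reports $x'$ and earns $V(x')$, so (S) gives $V(x)>V(x')$. By symmetry $V(x')>V(x)$, a contradiction.

(b) Let $a\ne b$ be twins at $x$. If one has positive probability, so does the other. Let $H$ be the entire history before step 3, including $D$ and all private randomness. Then
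$$\Pr[y_i=a,\,y_{-i}\mid H]=\alpha\Pr[y_i=b,\,y_{-i}\mid H],$$
where $\alpha$ does not depend on $H$. So observer $i$ has the same posterior on $(H,y_{-i})$ after either signal. His prescribed play after $a$, which reports $a$, is then also optimal after $b$. ∎

For the converse we challenge the source with a random *test* $\omega\in\Omega=[0,1]^Y$, whose coordinates are independent and uniform. For nonempty compact convex $K\subseteq\Delta(Y)$, let
$$h_K(\omega)=\max_{D\in K}\langle\omega,D\rangle$$
be the best expected test score available in $K$. The next lemma collects standard facts about support functions. Its proof is in Appendix A.

**Lemma 3.2 (Random tests).** Let $K,K'\subseteq\Delta(Y)$ be nonempty, compact and convex.

(a) If $h_K=h_{K'}$ almost surely, then $K=K'$.

(b) Almost surely $h_K(\omega)>0$ and the maximizer is unique. This maximizer $D_K(\omega)$ is measurable in $\omega$. If $K=K_x$, it lies in $L_x$.

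The observers will not see the test, so they are uncertain which distribution the source used. We ask them to predict their peers' signals together with one more sample, which the mechanism simulates itself.

Let $D$ be a random element of $\Delta(Y)$ with law $\nu$. Given $D$, let $y$ and $z$ be independent samples from it. Let $q_{i,a}$ be the law of $(y_{-i},z)$ given $y_i=a$, or the zero vector if $\Pr[y_i=a]=0$. Define the quadratic score
$$R_i^\nu(b;w)=\tfrac14\left(2+2q_{i,b}(w)-\|q_{i,b}\|_2^2\right)\in\left[\tfrac14,\tfrac34\right].$$

**Lemma 3.3 (Simulated peer).** If $\Pr[y_i=a]>0$, then $b=a$ maximizes $\mathbb E[R_i^\nu(b;y_{-i},z)\mid y_i=a]$. A report $b$ ties with it if and only if, for some constant $\alpha>0$, $D(a,\cdot)=\alpha D(b,\cdot)$ almost surely.

*Proof.* Reporting $b$ loses $\frac14\|q_{i,a}-q_{i,b}\|_2^2$. Almost sure proportionality gives $q_{i,a}=q_{i,b}$.

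Conversely, suppose $q_{i,a}=q_{i,b}$. Then $\Pr[y_i=b]>0$. Put $\alpha=\Pr[y_i=a]/\Pr[y_i=b]$, fix $v\in Y_{-i}$, and let $F=D(a,v)-\alpha D(b,v)$. For every $u\in Y$,
$$\mathbb E[F\,D(u)]=\Pr[y_i=a]\,q_{i,a}(v,u)-\alpha\Pr[y_i=b]\,q_{i,b}(v,u)=0 .$$
Combining the cases $u=(a,v)$ and $u=(b,v)$ gives $\mathbb E[F^2]=0$. There are countably many $v$, so the claim follows. ∎

**Mechanism $M^*$.**

1. The source submits $\hat x\in\mathcal X$, a nonempty compact convex set $\hat K\subseteq\Delta(Y)$, and a scale $c_0\in(0,1]$.
2. The mechanism draws $\omega$ and shows it to the source only.
3. The source chooses her distribution, and the signals are drawn.
4. The observers are shown $\hat K$. Observer $i$ submits $\hat y_i$, a label $\hat x_i\in\mathcal X\cup\{\emptyset\}$, and a scale $c_i\in(0,1]$.
5. The mechanism draws $z\sim D_{\hat K}(\omega)$. With $\nu$ the law of $D_{\hat K}(\omega)$, it computes
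$$r_0=\tfrac14\left(2+2h_{\hat K}(\omega)\,\omega_{\hat y}-h_{\hat K}(\omega)^2\right),\qquad r_i=R_i^\nu(\hat y_i;\hat y_{-i},z).$$
6. If all labels equal $\hat x$ and all scales equal some $c$, player $j\in\{0,\dots,n\}$ is paid $1-c+c\,r_j$, where player $0$ is the source. Otherwise everyone is paid $0$.

The mechanism uses neither $L$ nor the prior. Every $r_j$ lies in $[\frac14,\frac34]$, so payments lie in $[0,1)$.

The labels and the common scale are adapted from Milionis et al. The labels only translate $\hat K$ into a type, and a designer who knows $L$ can do that herself. The scale is needed only for part (c) of the theorem below.

**Definition 4.** In the *$c$-truthful profile*, everyone submits scale $c$. The source of type $x$ submits $(x,K_x)$ and answers $\omega$ with $D_{K_x}(\omega)$. Observer $i$ reports $y_i$. His label is the type whose hull is $\hat K$, or $\emptyset$ if there is none.

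**Theorem 3.4 (Truthful equilibrium).** Suppose the source is distinguishable. For every $c\in(0,1]$ and every $x$, the $c$-truthful profile of $M^*$ has the following properties.

(a) The source's strategy is her unique best response, up to events of probability zero.

(b) After a signal $a$ of positive probability, an observer's best responses are exactly those with label $x$, scale $c$, and a twin of $a$ at $x$ as the report.

Moreover:

(c) For every prior and every strategy profile, including every less informative equilibrium, some $c$-truthful equilibrium gives every player a strictly higher expected payment.

Hence a strictly truthful mechanism exists if and only if the source is distinguishable. For twin-free $L$, the same holds for fully strict mechanisms.

*Proof.* (a) Consider a pure strategy that submits $\hat K$ and answers $\omega$ with $D(\omega)\in L_x$. Write $h=h_{K_x}(\omega)$ and $\hat h=h_{\hat K}(\omega)$. The observers report $y$, so
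$$4\,\mathbb E[r_0]=2+\mathbb E[h^2]-\mathbb E\big[(h-\hat h)^2\big]-2\,\mathbb E\big[\hat h\,\big(h-\langle\omega,D(\omega)\rangle\big)\big].\tag{1}$$
The first two terms do not depend on her strategy. Both subtracted terms are nonnegative, the second because $D(\omega)\in K_x$.

By Lemma 3.2(a), the first subtracted term vanishes only if $\hat K=K_x$. By Lemma 3.2(b), the second vanishes only if $D(\omega)=D_{K_x}(\omega)$ almost surely.

Her expected payment is at most $1-c+c\,\mathbb E[r_0]$, and the prescribed strategy attains the maximum of this bound, which is positive. A best response must therefore make both terms vanish. The observers then submit label $x$ and scale $c$, so she must too. Randomized strategies are averages of pure ones, and (a) follows.

(b) Any other label or scale pays $0$. With the right ones, Lemma 3.3 applies to $D=D_{K_x}(\omega)$. It shows that $a$ and its twins are optimal.

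If $b$ is optimal, then for some $\alpha>0$ the compact convex set
$$K'=\{D\in K_x: D(a,\cdot)=\alpha D(b,\cdot)\}$$
contains $D_{K_x}(\omega)$ almost surely. So $h_{K'}=h_{K_x}$ almost surely, and Lemma 3.2(a) gives $K'=K_x$. Thus $b$ is a twin of $a$.

(c) Under any profile, each of the $n+1$ players expects strictly less than $1$. The $c$-truthful profile pays each at least $1-c$, so a small enough $c$ works.

The final statement follows from (a), (b) and Theorem 3.1. ∎

The two subtracted terms in (1) explain why overlap is harmless. One penalizes misdescribing what the source can do, and the other penalizes doing less than she can. Imitating a weaker type is therefore strictly costly.

In (c), as in Milionis et al., the truthful equilibrium is chosen after the profile it is compared with. This order is unavoidable in general. Let $\mathcal X$ be finite and $L_x=\{\mathbf 1_{(x,\dots,x)}\}$. Given any truthful equilibrium, the players can all act as if the type were the one with the highest total payment. That is an uninformative equilibrium with at least the same total payment.

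We next turn to passive mechanisms. Here $\operatorname{dist}$ denotes distance in $\ell^2(Y)$.

**Definition 5 (Layers).** The source is *identifiable in layers* if there are $\eta>0$ and a finite partition $\mathcal X_1,\dots,\mathcal X_r$ of $\mathcal X$ with the following properties. Let $H_k$ be the $\ell^2$-closed convex hull of the feasible sets of all types in layers before $k$, with $H_1=\emptyset$.

- For $k\ge2$, each $x\in\mathcal X_k$ has some $D\in L_x$ with $\operatorname{dist}(D,H_k)\ge\eta$.
- For each $k$, the sets $L_x\setminus H_k$ with $x\in\mathcal X_k$ are pairwise disjoint.

A nonempty finite set $S\subseteq\mathcal X$ is *covered* if, for every $x\in S$, the set $L_x$ lies in the closed convex hull of $\bigcup_{x'\in S\setminus\{x\}}L_{x'}$.

**Theorem 3.5 (Passive mechanisms).**

(a) If the source is identifiable in layers, there is a passive, prior-free, strictly truthful mechanism with bounded payments. Under stochastic relevance it is fully strict.

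(b) For finite $\mathcal X$ the following are equivalent: (i) some passive mechanism satisfies (S); (ii) no set of types is covered; (iii) the source is identifiable in layers.

*Proof.* (a) Choose $\lambda_2,\dots,\lambda_r$ recursively so that $\lambda_k\eta>1+2\sum_{2\le j<k}\lambda_j$. Put
$$\Phi(D)=\sum_{k=2}^r\lambda_k\operatorname{dist}(D,H_k),\qquad G(D)=\|D\|_2^2+\Phi(D).$$
By compactness, the set $T_x$ of maximizers of $G$ on $L_x$ is nonempty.

Let $x\in\mathcal X_k$ with $k\ge2$. On $L_x\cap H_k$ the terms of $\Phi$ with index at least $k$ vanish, so there $G\le1+2\sum_{2\le j<k}\lambda_j<\lambda_k\eta$. Somewhere on $L_x$ we have $G\ge\lambda_k\eta$. Hence $T_x\subseteq L_x\setminus H_k$, which also holds trivially for $k=1$.

It follows that the sets $T_x$ are pairwise disjoint. Within a layer this holds by assumption. Across layers it holds because $H_k$ contains all earlier feasible sets.

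Fix $D_x\in T_x$. The function $\Phi$ is convex and Lipschitz on $\ell^2(Y)$, so it has a subgradient $g_x$ at $D_x$ with $\|g_x\|_2\le\sum_k\lambda_k$. Pay the source the bounded amount
$$t(\hat x,\hat y)=2D_{\hat x}(\hat y)-\|D_{\hat x}\|_2^2+\Phi(D_{\hat x})+g_{\hat x}(\hat y)-\langle g_{\hat x},D_{\hat x}\rangle .$$
For $D\in L_x$,
$$\mathbb E_{y\sim D}[t(\hat x,y)]\le G(D)-\|D-D_{\hat x}\|_2^2\le G(D_x).$$
Choosing $D_x$ and reporting $x$ attains $G(D_x)$. Any way of attaining it has $D=D_{\hat x}\in T_x$, and so $\hat x=x$. This is (S).

Pay the observers by Lemma 3.3, with $\nu$ concentrated on $D_{\hat x}$ and $z\sim D_{\hat x}$. This gives (O), and stochastic relevance excludes ties.

(b) Part (a) shows that (iii) implies (i).

For (i)⇒(ii), suppose $S$ is covered, and let $x\in S$ maximize $V$ over $S$. By fixing her private randomness, we obtain a pure best response of type $x$. It consists of some $D^*\in L_x$ and a plan for her messages that reports $x$. Let $f(y)$ be the plan's expected payment when the signals are $y$, so that $\langle f,D^*\rangle=V(x)$.

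Since $S$ is covered, $D^*$ is the barycenter of a probability measure $\mu$ on the compact set $\bigcup_{x'\in S\setminus\{x\}}L_{x'}$. For $\mu$-almost every $D$, the support of $D$ lies in that of $D^*$. By Fubini's theorem, $\int\langle f,D\rangle\,d\mu=V(x)$. So some $x'\in S\setminus\{x\}$ can follow the same plan, report $x$, and earn at least $V(x)\ge V(x')$. This contradicts (S).

For (ii)⇒(iii), repeatedly remove a type whose feasible set is not contained in the closed convex hull of those of the other remaining types. By (ii), this continues until no type is left. Make each type its own layer, in reverse order of removal. The hulls involved are compact in $\ell^1$, hence closed in $\ell^2$. So each type after the first has a distribution at positive distance from the earlier hull. Let $\eta$ be the least of these finitely many distances. ∎

The mechanism in (a) uses $L$, but this can be avoided as in step 6 of $M^*$. Rescale the payments into $[\frac14,\frac34]$, ask all players to submit the payment table and a scale $c$, and pay only if they agree. This also gives property (c) of Theorem 3.4.

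The three conditions on the source are distinct. In Section 2.2, the types $\{A,E\}$ are identifiable in layers but not identifiable. The types $\{A,B,E\}$ are distinguishable but covered, so there the challenge is indispensable.

Finally, we measure the strength of the incentives. A mechanism satisfying (S) has *margin* $\gamma$ if it pays the source in $[0,1]$ and, for every $x$, each strategy that surely misreports earns at most $V(x)-\gamma$. Multiplying payments by more than $v/\gamma$ then outweighs any outside gain of at most $v$ from a false report.

**Theorem 3.6 (Optimal margin).** Let $|\mathcal X|=m\ge2$ and $\delta\in(0,1]$. Suppose the hulls $K_x$ are pairwise at Hausdorff distance at least $\delta$ in total variation. Then some strictly truthful mechanism, which knows $L$, has margin
$$\frac{\delta}{2(m-1)} .$$
It is fully strict under stochastic relevance. For every $m$ and $\delta$, there is a stochastically relevant specification of this kind for which no mechanism has a larger margin.

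*Proof. Choosing the tests.* Fix a pair $e=\{x,x'\}$. One hull, say $K_x$, contains a point $D$ with
$$\min_{D'\in K_{x'}}\max_{\omega\in\Omega}\langle\omega,D-D'\rangle\ge\delta .$$
The pairing is bilinear and continuous, and both sets are compact and convex (with the product topology on $\Omega$). The minimax theorem gives a test $\omega^e$ with $h_{K_x}(\omega^e)\ge\theta_e+\delta$, where $\theta_e=h_{K_{x'}}(\omega^e)$. Define
$$s_e(t)=\min\{1,\max\{0,(t-\theta_e)/\delta\}\},\qquad u_e(\xi)=s_e\big(h_{K_\xi}(\omega^e)\big)\quad(\xi\in\mathcal X).$$
For a pair $f=\{\xi,\xi'\}$, let $A_{ef}=(u_e(\xi)-u_e(\xi'))^2$. Then $A_{ee}=1$.

We claim that some distribution $p$ on pairs satisfies
$$\sum_e p_eA_{ef}\ge\frac1{m-1}\qquad\text{for every pair }f.\tag{2}$$
Let $w$ be a distribution on pairs with full support. View it as conductances on the complete graph on $\mathcal X$, with effective resistances $\mathcal R_e$. Foster's (1949) theorem states that $\sum_ew_e\mathcal R_e=m-1$, so some $e$ has $\mathcal R_e\le m-1$.

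By Dirichlet's principle, a potential that differs by $1$ across $e$ has energy at least $1/\mathcal R_e$. Applied to $u_e$, this gives $\sum_fw_fA_{ef}\ge1/(m-1)$. By continuity, such an $e$ exists for every distribution $w$. The minimax theorem now gives (2).

*The mechanism.* After the report $\hat x$, draw $e\sim p$ and show it to the source only. Let $\psi_e(t)=1-\int_t^1s_e$ and $\hat h=h_{K_{\hat x}}(\omega^e)$. Pay her
$$\psi_e(\hat h)+s_e(\hat h)\big(\omega^e_{\hat y}-\hat h\big).$$
By convexity this is at most $\psi_e(\omega^e_{\hat y})\le1$. It is at least $0$ because $\psi_e(\hat h)\ge\hat h$.

Let $h=h_{K_x}(\omega^e)$. Since $s_e\ge0$, whatever type $x$ has reported, it is optimal for her to use a fixed maximizer $D_{x,e}\in L_x$ of the test. Given $e$, reporting $\hat x$ instead of $x$ then loses
$$\int_{\hat h}^{h}\big(s_e(t)-s_e(\hat h)\big)\,dt\ \ge\ \frac\delta2\big(s_e(h)-s_e(\hat h)\big)^2 ,$$
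because $s_e$ is nondecreasing and $(1/\delta)$-Lipschitz. Averaging over $e$ and using (2) gives the margin.

Pay the observers by Lemma 3.3, with $\nu$ the law of $D_{\hat x,e}$ and $z\sim D_{\hat x,e}$. This gives (O), and stochastic relevance excludes ties.

*Tightness.* Let all observers see the same signal in $\{0,\dots,m-1\}$, and write $\mathbf 1_j$ for the point mass at $(j,\dots,j)$. For $1\le j\le m-1$, put $B_j=(1-\delta)\mathbf 1_0+\delta\mathbf 1_j$. Let
$$L_0=\{\mathbf 1_0,B_1,\dots,B_{m-1}\},\qquad L_j=L_0\setminus\{B_j\}.$$
This specification is stochastically relevant. The hulls are at least $\delta$ apart, because $K_j$ puts no mass on $j$ while every other hull contains $B_j$.

Consider a mechanism with margin $\gamma$. Type $0$ uses some $B_j$ with probability at most $1/(m-1)$. Type $j$ can copy her, substituting $\mathbf 1_0$ for $B_j$. This changes the law of the transcript by at most $\delta/(m-1)$ in total variation, so
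$$V(j)-\gamma\ge V(0)-\frac{\delta}{m-1}.$$
Type $0$ can copy type $j$ exactly, so $V(0)-\gamma\ge V(j)$. Adding the two inequalities gives $2\gamma\le\delta/(m-1)$. ∎

## 4 Extensions

### 4.1 Collusion with unknown observers

Let $Y$ be finite. Suppose the source and a set $C$ of observers act as one player, pooling their information and maximizing their total payment. Call a mechanism *$C$-resistant* if (S) holds for this coalition and (O) holds for the remaining observers.

Let $L_x^C$ be the set of laws of $(\sigma(y_C),y_{-C})$, where $y\sim D\in L_x$ and $\sigma:Y_C\to Y_C$ is any map. It is compact. Let $K_x^C$ be its convex hull.

**Theorem 4.1.** If $x\mapsto K_x^C$ is not injective, no mechanism is $C$-resistant. Conversely, one bounded mechanism, which knows neither $C$ nor $L$ nor the prior, is $C$-resistant for every $C$ for which this map is injective. The other observers need not know $C$ either.

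*Proof.* Suppose $K_x^C=K_{x'}^C$ with $x\neq x'$. Every $D'\in L_{x'}$ lies in $K_x^C$. So the coalition at $x$ can randomize over pairs $(D,\sigma)$ to give $(\sigma(y_C),y_{-C})$ the law $D'$, measurably in $D'$ as in Theorem 3.1. It can then run the strategy of the coalition at $x'$, treating $\sigma(y_C)$ as its signals. The contradiction follows as before.

For the converse, let $\beta=n+1$. The source first publicly names a set $\hat C$. For each $i\in\hat C$, observer $i$ is paid $2\beta$. For each $i\notin\hat C$, the source is paid $\beta$.

Then $M^*$ is run, except that observers in $\hat C$ submit only signals and receive no further payment. The others play as in Definition 4, computing their labels from $x\mapsto K_x^{\hat C}$ and breaking ties in any fixed way.

Omitting a member of $C$ lowers the coalition's first-stage income by $\beta$, and so does naming a non-member. Its income from $M^*$ lies in $[0,\beta)$. Hence naming $\hat C=C$ is strictly optimal.

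After that, the coalition maximizes the source's payment. For each test it can give $\hat y$ any law in $L_x^C$ and, by randomizing, only laws in $K_x^C$. Theorem 3.4 for the specification $L^C$ gives (S) and (O). ∎

Milionis et al. (Section 4.3) assume that the mechanism knows $C$, and require the marginals outside $C$ to be identifiable. Their condition implies ours, because $K_x^C$ determines the hull of those marginals. Theorem 4.1 treats the coalition as given: it protects the report $\hat x$, but it does not discourage coalitions from forming.

### 4.2 Continuous signals

**Proposition 4.2.** Let the $Y_i$ be Polish spaces and the $L_x$ be weakly compact, with hulls closed in the weak topology. A strictly truthful mechanism exists if and only if the source is distinguishable.

*Proof.* The hulls are compact by Prokhorov's theorem, so the proof of Theorem 3.1(a) applies.

For sufficiency, choose continuous functions $\varphi_1,\varphi_2,\ldots:Y\to[0,1]$ whose expectations determine a distribution. Let $\kappa(y)$ be the random pair consisting of an index $k$, drawn with probability $2^{-k}$, and a bit with mean $\varphi_k(y)$. The induced map $D\mapsto\kappa D$ is affine, injective, and continuous from the weak topology to total variation. So the discrete specification $\kappa L$ is compact and distinguishable.

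Run $M^*$, testing the source on $\kappa(\hat y)$ against the set $\kappa\hat K$. Identity (1) gives (S). For (O), discretize $y_{-i}$ in the same way, and apply the quadratic score to a regular conditional law of the result and $z$ given $y_i$. Truthful reporting is then optimal after almost every signal. ∎

We do not claim the description of ties by twins in this setting.

### 4.3 Compactness and off-model distributions

In the next two examples all observers see the same coin toss. Both specifications are identifiable and stochastically relevant.

- Let $L_1$ and $L_2$ consist of the coins with rational and with irrational bias in $(\frac13,\frac23)$, respectively. Each type can reproduce any coin of the other by mixing two of her own.
- Let $L_1$ and $L_2$ each contain one coin, with bias $\frac13$ and $\frac23$. As in Milionis et al., also allow the source every distribution in $N=\Delta(Y)\setminus\bigcup_xL_x$. Each type can toss the other's coin privately and then choose the matching point mass, which lies in $N$.

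In both cases the imitation argument of Theorem 3.1(a) excludes (S) for every mechanism. So Theorem 3.2 of Milionis et al. needs conventions such as ours. In the second example, the difficulty for their mechanism is that the observers' labels depend on the announced distribution, not on the one used.

If $N$ is available and dense, noisy evidence is of no use to a passive mechanism.

**Proposition 4.3.** Suppose type $x$ may choose from $L_x\cup N$, and $N$ is dense in $\Delta(Y)$. A bounded, passive, strictly truthful mechanism exists if and only if each $L_x$ contains a point mass that lies in no other $L_{x'}$.

*Proof.* Given such point masses $\mathbf 1_{y(x)}$, pay the source $1$ if $\hat y=y(\hat x)$, and pay observer $i$ the amount $1$ if $\hat y_i=y_i(\hat x)$. Pay $0$ otherwise. The truth earns the source $1$, and every lie earns less.

Conversely, let $T$ be the supremum of the source's expected payment over all message plans and all fixed signal profiles. By density and boundedness, $V(x)=T$ for every $x$. A pure best response of type $x$ therefore earns $T$ at each $y$ in the support of its distribution. Any other type able to choose such a $\mathbf 1_y$ could earn $T$ while reporting $x$. So $\mathbf 1_y$ lies neither in $N$ nor in another $L_{x'}$, and hence lies in $L_x$. ∎

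## 5 Applications

### 5.1 Location signal networks

The source is at $x\in\mathcal X\subseteq\mathbb R^d$, and observer $i$ is at a known point $p_i$. Write $\rho(x)=(\|x-p_i\|)_{i\le n}$. The signals are
$$y=\rho(x)+\varepsilon+\tau .$$
Here the noise $\varepsilon$ has a fixed discrete law, possibly concentrated at $0$. The source chooses any random delay vector $\tau\ge0$, which may depend on $\varepsilon$.

Milionis et al. obtain truthfulness when $\mathcal X$ lies in the convex hull of the observers. The following direct argument needs neither that nor compactness.

**Proposition 5.1.** A passive strictly truthful mechanism exists if and only if $\rho$ is injective on $\mathcal X$. This holds for $\mathcal X=\mathbb R^d$ whenever the observers affinely span $\mathbb R^d$. Without noise the mechanism is fully strict.

*Proof.* If $\rho(x)=\rho(x')$, the two types have the same options, and (S) fails.

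Now let $\rho$ be injective. Let $F_x$ be the joint distribution function of $\rho(x)+\varepsilon$, and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Pay the source the following variant of the continuous ranked probability score:
$$\mathbb E_Z\left[2F_{\hat x}(Z)\,\mathbf 1\{\hat y\le Z\}-F_{\hat x}(Z)^2\right].$$
Delays can only lower the indicator. So her expected payment is at most
$$\mathbb E[F_x(Z)^2]-\mathbb E\big[(F_x(Z)-F_{\hat x}(Z))^2\big],$$
with equality when $\tau=0$. Different translates of a probability law are different. By right-continuity, their distribution functions differ on a set of positive measure. This gives (S).

Pay the observers by Lemma 3.3, with $\nu$ concentrated on the law of $\rho(\hat x)+\varepsilon$. This gives (O), and without noise there are no ties.

Finally, $\rho(x)=\rho(x')$ implies that $\langle x-x',p_i\rangle$ does not depend on $i$. If the $p_i$ affinely span $\mathbb R^d$, this forces $x=x'$. ∎

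Surrounding the source with observers prevents her from imitating another location. Proposition 5.1 instead makes imitation unprofitable, at the cost of paying different locations different amounts.

### 5.2 Bandwidth signal networks

Following Milionis et al., let $x>0$ be the source's bandwidth. Let $L_x$ be a family of product distributions on $[0,x]^n$, one of which gives some observer the signal $x$ with positive probability. We keep the conventions of Section 2.1.

**Proposition 5.2.** In every such network, $M^*$ is strictly truthful, so under-reporting and over-reporting are both strictly unprofitable. If $\mathcal X$ is finite, a passive mechanism suffices.

*Proof.* If $x'<x$, no member of $K_{x'}$ ever gives an observer the signal $x$, while some member of $L_x$ does. So the source is distinguishable, and Theorem 3.4 applies.

By the same argument, the largest type in a finite set has a distribution outside the hull of the others. So no set is covered, and Theorem 3.5 applies. ∎

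A product distribution with a nondegenerate marginal is never stochastically relevant, so the theorem of Milionis et al. gives the observers no strict guarantee there. Under $M^*$, two signals are strictly separated as soon as throttling can change their likelihood ratio.

## Appendix A. Proof of Lemma 3.2

Give $\Omega$ the product topology, which is compact and metrizable. We have
$$|\langle\omega',D'\rangle-\langle\omega,D\rangle|\le\|D'-D\|_1+\sum_yD(y)\,|\omega'_y-\omega_y| ,$$
so the pairing is jointly continuous by dominated convergence. Since $K$ is compact, $h_K$ is continuous and the correspondence of maximizers has a closed graph.

(a) Every nonempty open subset of $\Omega$ has positive probability, so $h_K=h_{K'}$ everywhere. Suppose $D\in K\setminus K'$. The Hahn–Banach theorem gives a bounded $f:Y\to\mathbb R$ with $\langle f,D\rangle>\max_{D'\in K'}\langle f,D'\rangle$. All these vectors have total mass one, so a positive affine rescaling puts $f$ in $\Omega$ and preserves the inequality. Then $h_K(f)>h_{K'}(f)$, a contradiction. Hence $K\subseteq K'$, and by symmetry $K=K'$.

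(b) Almost surely all coordinates of $\omega$ are positive, and then $h_K(\omega)>0$.

For $y\in Y$, let $E_y$ be the set of tests with two maximizers that differ at $y$. It is Borel, being the union over $k$ of the closed sets on which two maximizers differ at $y$ by at least $1/k$.

Fix all coordinates except $\omega_y$. Then $h_K$ is a convex function of $\omega_y$, and each maximizer $D$ gives a supporting line with slope $D(y)$. A convex function on $[0,1]$ has more than one supporting line at only countably many points. By Fubini's theorem, $E_y$ is null. Since $Y$ is countable, the maximizer is unique outside the null Borel set $\bigcup_yE_y$.

Outside that set, the closed graph and the compactness of $K$ make $D_K$ continuous. On the set itself, let $D_K$ be any fixed element of $K$. Then $D_K$ is measurable.

Finally, a continuous linear functional has the same maximum on the compact set $L_x$ as on $K_x$. So a unique maximizer over $K_x$ lies in $L_x$. ∎
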